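# Burg's Maximum Entropy Method as a Nonparametric High Resolution Spectral Estimate

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider causal, invertible linear processes with i.i.d. innovations having four moments. The spectral density is a positive function of Sobolev smoothness $\beta>1/2$, divided by the squared modulus of a polynomial of bounded degree. The roots of the polynomial may be multiple, may cluster, and may come within const$/T$ of the unit circle, where $T$ is the sample size. We prove that Burg's estimate, with its order chosen by AIC among those up to $\sqrt T/\log T$, has integrated relative squared error of order $T^{-2\beta/(2\beta+1)}$ in probability, uniformly over this class. This is the minimax rate for spectra without peaks. No data taper or local bandwidth is needed. The distance $1/T$ is the exact limit: for every $c>1$ there are Gaussian autoregressions with roots at distance $T^{-c}$ for which the error diverges, along even $T$, at all positive orders. The proof treats Burg's recursion as a Lanczos process with inner products of precision $1/T$.

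**Contents**

1. Introduction
2. The Class of Processes
3. High Resolution of Burg's Estimate
4. The Limits of the Method
5. Concluding Remarks

Appendix

## 1. Introduction

Let $X_1,\dots,X_T$ be observations of a real stationary process with mean zero and spectral density $f$. For a polynomial $Q(z)=\sum Q_jz^j$ write $Q[t]=\sum Q_jX_{t-j}$. The algorithm of Burg (1968) starts from $A_0=B_0=1$ and $\hat\sigma_0^2=T^{-1}\sum X_t^2$, and computes

$$\hat\alpha_k=\frac{2\sum_{t=k+2}^TA_k[t]\,B_k[t-1]}{\sum_{t=k+2}^T\{A_k[t]^2+B_k[t-1]^2\}},\tag{1.1}$$

$$A_{k+1}=A_k-\hat\alpha_kzB_k,\qquad B_{k+1}=zB_k-\hat\alpha_kA_k,\qquad \hat\sigma^2_{k+1}=(1-\hat\alpha_k^2)\hat\sigma_k^2.\tag{1.2}$$

The maximum entropy estimate of order $m$ is

$$\hat f_m(\lambda)=\frac{\hat\sigma_m^2}{2\pi|A_m(e^{i\lambda})|^2}.$$

In engineering this is the standard example of a high resolution estimate (see Childers, 1978). Dahlhaus (1990) took that usage as his motivation and gave the term a mathematical meaning. He requires the expectation of

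$$\mathrm{ISE}(\hat f)=\int_{-\pi}^{\pi}\Big(\frac{\hat f(\lambda)}{f(\lambda)}-1\Big)^2d\lambda$$

to be $O(T^{-4/5})$, uniformly over a class whose characteristic roots come within $1/T$ of the unit circle. He proves this for a smoothed periodogram whose taper suits the multiplicity of the roots and whose local bandwidth depends on the unknown $f$. His results do not say how Burg's estimate performs by this criterion.

We know of no later result that does. For a fixed autoregression, Burg's estimate has the same limit law as the Yule–Walker estimate (see Brockwell, Dahlhaus and Trindade, 2005). The evidence for its superiority comes from simulations (Lysne and Tjøstheim, 1987) and from bias expansions at a fixed parameter (Zhang and McLeod, 2006). The nonparametric theory of Berk (1974) and Shibata (1980) assumes a fixed spectrum that is bounded above and below. Roots on or near the circle have been treated for least squares (Chan and Wei, 1988; Jeganathan, 1991; Ing, Sin and Yu, 2012) and for parametric likelihood methods (Dahlhaus, 1988). There is also evidence against the method, since it displaces and splits the lines of strong sinusoids (Chen and Stegen, 1974; Fougere, Zawalick and Radoski, 1976).

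We settle the question for autoregressive peaks, with convergence in probability in place of convergence in mean. The class is defined in Sect. 2. In Sect. 3 we show that Burg's estimate with AIC attains the minimax rate uniformly over it. In prediction error the peaks do not even change Shibata's leading constant. In Sect. 4 we show that the results fail once the roots are allowed closer than order $1/T$, and that they do not extend to troughs.

The difficulty is that (1.1) is greedy. Each $\hat\alpha_k$ carries an end effect of order $1/T$ and is never revised. An unstructured error of this size would be fatal. Changing one coefficient of the filter $(1-(1-1/T)z)^s$ by $1/T$ increases the prediction error for the corresponding autoregression by order $T^{2s-3}$. We show that Burg's errors are no more harmful than moving the *roots* by $O(1/T)$.

The tool is an analogue of the theorem of Paige (1980) that the Lanczos process in finite precision loses orthogonality only in the direction of converged Ritz vectors (see Chen, 2026, for a recent account). The connection of (1.2) with Krylov methods is due to Gragg (1993). The symmetric polynomials that we use are those of Delsarte and Genin (1986). The longer proofs are in the appendix.

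## 2. The Class of Processes

**(2.1) Definition.** Let $p\in\mathbb N$, $\beta>1/2$ and $C_0\ge3$. The class $\mathscr A_T=\mathscr A(T,p,\beta,C_0)$ consists of all processes
$$X_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad \Psi(z)=\sum_{j\ge 0}\psi_jz^j=\frac{h(z)}{q(z)},$$
such that

(i) the $\varepsilon_t$ are real and i.i.d. with mean $0$, variance $1$ and $E\varepsilon_t^4\le C_0$;

(ii) $q(z)=\prod_{j=1}^p(1-z_jz)$ has real coefficients, and $|z_j|\le1-(C_0T)^{-1}$;

(iii) $h(z)=\exp\sum_{j\ge0}c_jz^j$ with real $c_j$ and $\sum(1+j)^{2\beta}c_j^2\le C_0$.

Thus $f=|\Psi(e^{i\lambda})|^2/2\pi$, and the innovation variance is $\sigma^2=h(0)^2$.

**(2.2) Remark.** For $\beta=3$ this is the autoregressive case of Theorem 2.3 of Dahlhaus (1990), with two changes. We require the input $h(\cdot)\varepsilon$ to be linear, whereas he assumes only fourth order stationarity. On the other hand, we need no separation between the peaks.

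Let $\mathcal P_n$ be the space of complex polynomials of degree at most $n$, with $\mathcal P_{-1}=\{0\}$. Put $R_nQ(z)=z^nQ(1/z)$, so that $B_k=R_kA_k$. Write $\|\cdot\|_2$ for the norm of $L^2(d\lambda/2\pi)$, and
$$\langle P,Q\rangle=E\,P[t]\overline{Q[t]},\qquad \|Q\|=\|Q\Psi\|_2 .$$
Multiplication by $z$ and the reversal $R_n$ preserve this inner product. For a random polynomial, the norm is evaluated with its coefficients held fixed.

Let $a_k$ be the element of least norm in $1+z\mathcal P_{k-1}$, and put $\sigma_k=\|a_k\|$ and $b_k=R_ka_k$. The $b_k$ are the monic orthogonal polynomials. These quantities satisfy (1.2) with the true partial autocorrelations $\alpha_k$. For $A(0)=1$ let
$$\mathrm{PE}(A)=\|A\|^2/\sigma^2-1=\|A\Psi/\sigma-1\|_2^2,\qquad \Delta_m=\mathrm{PE}(a_m).$$
$\mathrm{PE}(A)$ is the relative excess error when $A$ is used to predict an independent copy of the process. Lemma A.1 shows that $\Delta_m=O(m^{-2\beta})$ for $m\ge p$, uniformly over $\mathscr A_T$.

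Stochastic orders are uniform over the class. That is, $U=O_P(1)$ means
$$\lim_{K\to\infty}\limsup_{T\to\infty}\sup_{\mathscr A_T}P(|U|>K)=0,$$
and $o_P(1)$ is defined in the same way. Such terms never depend on $m$ or $\lambda$. A quantity that is undefined because the recursion breaks down counts as infinite.

## 3. High Resolution of Burg's Estimate

### 3.1 The First $p$ Steps

The first $p$ steps remove the peaks. They may reduce the variance by a factor of order $T^{2p-1}$, and they contain the main difficulty.

**(3.1) Theorem.** *Uniformly over $\mathscr A_T$,*
$$\|A_p-a_p\|^2=O_P(T^{-1}),\qquad \hat\sigma_p^2-\sigma_p^2=O_P(T^{-1/2}),\qquad \sup_{|z|=1}\big|\log|A_p\Psi|\big|=O_P(1).$$

### 3.2 Increasing Order

Throughout, $M=M_T$ is a sequence of integers with $M\to\infty$ and $M/\sqrt T\to0$.

**(3.2) Theorem.** *Let $\theta>0$. Uniformly over $\mathscr A_T$, and simultaneously for all $p\le m\le M$,*

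(a) $\ \sup_\lambda|\log(\hat f_m(\lambda)/f(\lambda))|\le O_P(1)$,

(b) $\ \mathrm{ISE}(\hat f_m)\le O_P(1)\,(m/T+\Delta_m)$,

(c) $\ |\mathrm{PE}(A_m)-(m/T+\Delta_m)|\le\theta m/T+O_P(T^{-1})$.

By (a), the estimate has the right order of magnitude even at the top of a peak of width $1/T$. Part (c) is the expansion that Shibata (1980) obtained for least squares and a fixed bounded spectrum.

### 3.3 Order Selection

Let $\hat m$ minimize the criterion of Akaike (1974), $\mathrm{AIC}(m)=T\log\hat\sigma_m^2+2m$, over $0\le m\le M$. Put
$$r_T=\min_{p\le m\le M}(m/T+\Delta_m).$$

**(3.3) Theorem.** *Let $\theta>0$. Uniformly over $\mathscr A_T$,*
$$\mathrm{ISE}(\hat f_{\hat m})\le O_P(1)\,r_T,\qquad \mathrm{PE}(A_{\hat m})\le(1+\theta)\,r_T+O_P(T^{-1}).$$

Bounding $r_T$ with $m\approx T^{1/(2\beta+1)}$, or with $m=p$, gives the main conclusion.

**(3.4) Corollary.** *Let $M=\lfloor\sqrt T/\log T\rfloor$. For every $p$, $C_0$ and $\beta>1/2$,*
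$$\mathrm{ISE}(\hat f_{\hat m})=O_P\big(T^{-2\beta/(2\beta+1)}\big)$$
*uniformly over $\mathscr A_T$. Over the subclass with constant $h$ the error is $O_P(T^{-1})$.*

The procedure uses none of $p$, $\beta$ and $C_0$. The rate is the high resolution rate $T^{-4/5}$ for $\beta=2$, and it is $T^{-6/7}$ for $\beta=3$. It is known to be optimal already for $q=1$ and Gaussian innovations, for instance by the equivalence with the white noise model (Golubev, Nussbaum and Zhou, 2010).

## 4. The Limits of the Method

### 4.1 Roots Closer than $1/T$

**(4.1) Theorem.** *Let $s\in\mathbb N$, and let $\gamma=\gamma_T>0$ satisfy $T\gamma\to0$. Let $X_t$ be Gaussian with $\Psi(z)=(1+r^2z^2)^{-s}$, where $r=1-\gamma$. For every $\theta>0$ there is $c_1>0$ such that, for all large even $T$, with probability at least $1-\theta$,*
$$\mathrm{ISE}(\hat f_m)\ge\frac{c_1}{T^2\gamma}\qquad\text{and}\qquad 1+\mathrm{ISE}(\hat f_m)^{1/2}\ge\frac{c_1\gamma}{(T\gamma)^{2s}}$$
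*for all orders $m\ge1$ at which $\hat f_m$ is defined.*

By the first bound, the rate $T^{-1}$ of Corollary 3.4 is lost as soon as $T\gamma\to0$, already for an AR(2) process. By the second, the error diverges if $\gamma=T^{-c}$ with $c>1$ and $2s>c/(c-1)$. The cause is the frequency displacement seen by Chen and Stegen (1974). It arises in the first step, and no later step can undo it.

*Proof.* We have $f\asymp(\gamma^2+\cos^2\lambda)^{-s}$, and $f$ has period $\pi$. Hence $v=EX_t^2\asymp\gamma^{1-2s}$ and $\int f\cos\lambda\,d\lambda=0$. With $Y_t=X_t+r^2X_{t-2}$,
$$\sum_{t=2}^TX_tX_{t-1}=X_1X_2+\sum_{3\le t<T,\ t\text{ odd}}X_t\{(1-r^2)X_{t-1}+Y_{t+1}\}.$$
If $s\ge2$, then $EY_t^2\asymp\gamma^2v$, and the last sum has $L^1$ norm $O(T\gamma v)$. If $s=1$, then $Y_t=\varepsilon_t$, the terms $X_t\varepsilon_{t+1}$ are orthogonal, and the norm is $O(\sqrt{T\gamma}\,v)$. In both cases it is $o(v)$, while $X_1$ and $X_2$ are independent $N(0,v)$.

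By (O1) in the appendix, $\int\hat f_m\,d\lambda=\hat\sigma_0^2$ and $\int\hat f_m\cos\lambda\,d\lambda=\hat\alpha_0\hat\sigma_0^2$ for all $m\ge1$. Also $|\hat\alpha_0|\hat\sigma_0^2\ge T^{-1}|\sum X_tX_{t-1}|$. So for some $c_2>0$, with probability at least $1-\theta$,
$$\Big|\int\hat f_m\cos\lambda\,d\lambda\Big|\ge c_2v/T,\qquad\int\hat f_m\,d\lambda\le v/c_2.$$
The Cauchy–Schwarz inequality gives $(c_2v/T)^2\le\mathrm{ISE}(\hat f_m)\int f^2\cos^2\lambda\,d\lambda$. The integral is $O(\gamma^{3-4s})$, which proves the first bound.

By Hölder's inequality, $\int\hat f_m\cos^{2s}\lambda\,d\lambda$ is at least a constant times $vT^{-2s}$. Since $f\cos^{2s}\lambda$ is bounded, the same integral is $O(\int\hat f_m/f\,d\lambda)$. This proves the second bound. ∎

### 4.2 The Trough Effect

**(4.2) Proposition.** *Let $f=|1-re^{i\lambda}|^2/2\pi$ with $r=1-1/T$. There is an absolute constant $c>0$ such that every autoregressive spectral density $g$ of order $m\le cT-1$ has $\mathrm{ISE}(g)\ge c/(m+1)$.*

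*Proof.* Write $f/g=|P|^2$, where $P$ has degree at most $n=m+1$ and $P(1/r)=0$. If $\max_{|z|=1}|P|\ge4$, Bernstein's inequality gives $|P|\ge2$ on an arc of length $1/n$. Otherwise $|P'|\le4nr^{-n}$ on $|z|\le1/r$. Then $|P(1)|=O(n/T)$, and $|P|\le1/2$ on an arc of length of order $1/n$. In either case $|g/f-1|\ge3/4$ on the arc. ∎

For the orders of Sect. 3, a single trough therefore forces an error of larger order than $T^{-1/2}$.

## 5. Concluding Remarks

For autoregressive peaks, Burg's algorithm achieves with one global order what the window estimate of Dahlhaus (1990) achieves with a taper and an oracle local bandwidth. The boundary $1/T$ of his asymptotic model is also the boundary of validity of the algorithm.

Our upper bounds hold in probability, and we have not bounded the expectation of the ISE. The degree $p$ is fixed, and we have not tracked how the constants depend on it. Upper bounds for orders beyond $\sqrt T$ and for nonlinear inputs remain open.

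## Appendix

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p,\beta,C_0$ unless stated otherwise, and $T$ is large. Bounds on functions refer to $|z|=1$.

We use three facts about orthogonal polynomials (Simon, 2005, Sects. 1.5, 1.7 and 2.2). Suppose that $\hat\sigma_0>0$ and $|\hat\alpha_k|<1$ for $k<m$. Put $\varphi_k=B_k/\hat\sigma_k$ and $\varphi_k^*=A_k/\hat\sigma_k$.

**(O1)** $A_m$ has no zeros in $|z|\le1$, and $\varphi_0,\dots,\varphi_m$ are orthonormal for $\hat f_m\,d\lambda$.

**(O2)** For $k\le m$ the Christoffel–Darboux formula holds:
$$(1-z\bar\zeta)\sum_{j<k}\overline{\varphi_j(\zeta)}\varphi_j(z)=\overline{\varphi_k^*(\zeta)}\varphi_k^*(z)-\overline{\varphi_k(\zeta)}\varphi_k(z).$$

**(O3)** For $n<m$, the zeros of $zB_n\pm A_n$ are simple and lie on the unit circle.

### A.1 Properties of the Class

**(A.1) Lemma.** *Let $X\in\mathscr A_T$.*

(a) *For $Q\in\mathcal P_{p-1}$ and $\zeta\in\mathbb C$,*
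$$\sup|Q\Psi|^2\lesssim T\|Q\|^2,\qquad\|Q\|\lesssim T\|(z-\zeta)Q\|,\qquad\|Q\|^2\lesssim T\sup|(z-\zeta)Q\Psi|^2.$$

(b) *For $k\ge p$,*
$$\sum_{j\ge k}\alpha_j^2\le\Delta_k\lesssim k^{-2\beta},\quad\sum_{j\ge k}|\alpha_j|\lesssim k^{1/2-\beta},\quad1-\alpha_k^2\asymp1,\quad|a_k\Psi|=|b_k\Psi|\asymp1.$$

*Proof.* The power series with $\sum(1+j)^{2\beta}|c_j|^2<\infty$ form a Banach algebra of absolutely convergent series. So $h$ and $1/h$ have bounded norm in it, and $|h|\asymp\sigma\asymp1$.

(a) The space $\mathcal P_{p-1}/q$ has the Takenaka–Malmquist orthonormal basis
$$\frac{(1-|z_j|^2)^{1/2}}{1-z_jz}\prod_{i<j}\frac{z-\bar z_i}{1-z_iz},\qquad j=1,\dots,p.$$
Hence, for $Q\in\mathcal P_{p-1}$,
$$|Q/q|^2\le\frac{2p}{\min_j(1-|z_j|)}\,\|Q/q\|_2^2.\tag{A.1}$$
This is the first inequality. It implies that for a small constant $c$ the arc $\{|z-\zeta|\le c/T\}$ carries at most half of $\|Q\|^2$. Off this arc, $|z-\zeta|^{-1}\le T/c$ and $\int|z-\zeta|^{-2}d\lambda\lesssim T$. The other two inequalities follow.

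(b) Let $g$ be the Taylor polynomial of $\sigma/h$ of degree $k-p$. Then $\Delta_k\le\mathrm{PE}(qg)\lesssim\|g-\sigma/h\|_2^2\lesssim k^{-2\beta}$. It follows that $1+\Delta_k=\prod_{j\ge k}(1-\alpha_j^2)^{-1}$. This gives the first and third assertions. The second follows by Cauchy–Schwarz on dyadic blocks.

Since $|a_{j+1}-a_j|=|\alpha_j||a_j|$, the $a_j$ converge uniformly, necessarily to $\sigma/\Psi$. The ratio $\sigma/|a_k\Psi|$ lies between $\prod_{j\ge k}(1-|\alpha_j|)$ and $\prod_{j\ge k}(1+|\alpha_j|)$. ∎

### A.2 The Empirical Inner Products

On $\mathcal P_n$ define
$$S_n(P,Q)=\frac1{2T}\sum_{t=n+1}^T\Big\{P[t]\overline{Q[t]}+(R_nP)[t]\,\overline{(R_nQ)[t]}\Big\},\qquad S_n(Q)=S_n(Q,Q).$$
$R_n$ is an isometry for $S_n$, and (1.1) reads
$$S_{k+1}(A_k,zB_k)=\hat\alpha_kS_{k+1}(A_k)=\hat\alpha_kS_{k+1}(zB_k).\tag{A.2}$$

Let $U_t,V_t$ be obtained from $(\varepsilon_t)$ by real filters with transfer functions $u,v$, and let $I$ be a set of at most $T$ times. Then
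$$\operatorname{var}\Big(T^{-1}\sum_{t\in I}U_tV_t\Big)\lesssim T^{-1}\sup|u|^2\,\|v\|_2^2.\tag{A.3}$$
Indeed, the variance of a quadratic form in the $\varepsilon_t$ is at most a constant times the squared Hilbert–Schmidt norm of its matrix. Here that squared norm is $T^{-2}\operatorname{tr}(\Gamma_U\Gamma_V)$, where $\Gamma_U,\Gamma_V$ are the covariance matrices on $I$.

**(A.2) Lemma.** *There is a random $\kappa=O_P(1)$ such that, for $P,Q\in\mathcal P_n$,*
$$\kappa^{-1}\|Q\|^2\le S_n(Q)\le\kappa\|Q\|^2\qquad(n\le p),\tag{A.4}$$
$$|S_{n+1}(P,Q)-S_n(P,Q)|+|S_{n+1}(zP,zQ)-S_n(P,Q)|\le\frac\kappa T\|P\|\|Q\|\qquad(n<p),\tag{A.5}$$
*and, for $Q\in z\mathcal P_{p-1}$,*
$$|S_p(a_p,Q)|\le\kappa T^{-1/2}\|Q\|.\tag{A.6}$$

*Proof.* For each $t$, the supremum of $|Q[t]|^2/\|Q\|^2$ over $\mathcal P_p$ has expectation $p+1$. This gives the upper bound in (A.4). It also gives (A.5), because each difference consists of one term at $t=n+1$ and one at $t=T$. The form in (A.6) has mean zero, so (A.6) follows from (A.3) and Lemma A.1(b), applied to a real orthonormal basis.

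It remains to bound $G(Q)=T^{-1}\sum_{t=p+1}^TQ[t]^2$ from below on the real unit sphere of $\mathcal P_p$. We use the block small ball argument of Simchowitz et al. (2018). Fix a small $\theta>0$ and put $n=\lceil\theta T\rceil$.

Let $Q/q=\sum u_jz^j$. The sequence $(u_j)_{j\ge1}$ satisfies the linear recurrence with characteristic roots $z_i$. So for $1\le l\le n$, the sequence $(u_{l+kn})_{k\ge0}$ satisfies the recurrence with roots $z_i^n$. Its generating function is $N(z)/\prod(1-z_i^nz)$, where the coefficients of $N$ are bounded linear combinations of its first $p$ terms. Since $1-|z_i^n|\gtrsim\theta$, summation over $l$ gives
$$\sum_ju_j^2\lesssim\theta^{-2p}\sum_{j\le pn}u_j^2.$$
Write $Q\Psi=\sum w_jz^j$. As $1/h$ is a bounded causal filter,
$$\sum_{j\le pn}w_j^2\gtrsim\sum_{j\le pn}u_j^2\gtrsim\theta^{2p}.$$

The set $\{p+1,\dots,T\}$ contains $\gtrsim1/\theta$ disjoint blocks of length $2pn$. Condition on the innovations that precede a block, and write $E'$ for the conditional expectation. For $t$ in the second half of the block, $E'Q[t]^2\gtrsim\theta^{2p}$ and $E'Q[t]^4\lesssim(E'Q[t]^2)^2$. So the sum $W$ of the $Q[t]^2$ over that half satisfies $E'W\gtrsim\theta^{2p+1}T$ and $E'W^2\lesssim(E'W)^2$. The Paley–Zygmund inequality, applied block after block, yields
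$$P\big(G(Q)<c\theta^{2p+1}\big)\le e^{-c/\theta}.$$
With probability at least $1-(p+1)\theta$, the trace of $G$ is at most $1/\theta$. It then suffices to control $G$ on a net of mesh $c\theta^{2p+2}/4$, whose size is polynomial in $1/\theta$. Thus $\min G\ge c\theta^{2p+1}/2$, except with a probability that tends to zero with $\theta$. ∎

### A.3 Loss of Orthogonality

Sections A.3 and A.4 are deterministic. We assume (A.4)–(A.6) for a fixed $\kappa$, on which all constants may depend. We put $\eta=1/T$.

By (A.4), $\hat\sigma_0>0$ and $|\hat\alpha_k|<1$ for $k<p$. Let $\langle\cdot,\cdot\rangle_B$ and $\|\cdot\|_B$ be the inner product and norm of $L^2(\hat f_p\,d\lambda)$. We shall prove by induction on $n\le p$ that
$$\|Q\|_B\asymp\|Q\|\quad\text{on }\mathcal P_n.\tag{$H_n$}$$
$(H_0)$ follows from (A.4).

Put $g_k=S_k(\varphi_k^*)=S_k(\varphi_k)$, so that $g_0=1$. From (1.2) and (A.2),
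$$g_{k+1}=S_{k+1}(\varphi_k^*),\qquad S_{k+1}(\varphi_k^*,z\varphi_k)=\hat\alpha_kg_{k+1},\qquad S_{k+1}(\varphi_{k+1}^*,\varphi_{k+1})=-\hat\alpha_kg_{k+1}.$$
By (A.4) and (A.5), $g_{k+1}=(1+O(\eta))g_k$. Hence
$$S_k(A_k)=(1+O(\eta))\hat\sigma_k^2,\qquad\|\varphi_k\|\asymp1\qquad(k\le p).\tag{A.7}$$

Now fix $n<p$ and assume $(H_n)$. On $\mathcal P_{n+1}$ let $S=S_{n+1}$, $R=R_{n+1}$ and $L=S-\langle\cdot,\cdot\rangle_B$. By (O1), the three identities above hold for $\langle\cdot,\cdot\rangle_B$ with $g_{k+1}$ replaced by $1$. Together with (A.5) this gives, for $k\le n$ and $Q,Q'\in\mathcal P_n$,
$$L(\varphi_k^*,\varphi_k)=O(\eta),\quad L(\varphi_k^*,z\varphi_k)=O(\eta),\quad L(zQ,zQ')=L(Q,Q')+O(\eta\|Q\|\|Q'\|).\tag{A.8}$$

Fix $\tau=\pm1$ and let $\mathcal S_\tau=z^{n+1}-\tau+z\mathcal P_{n-1}$. We compare
$$P=zB_n-\tau A_n\in\mathcal S_\tau$$
with the minimizer $P^\circ$ of $S$ on $\mathcal S_\tau$.

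The isometry $-\tau R$ preserves $\mathcal S_\tau$, so $RP^\circ=-\tau P^\circ$. Therefore $P^\circ$ is $S$-orthogonal to $z^{n+1}+\tau$, as well as to $z\mathcal P_{n-1}$. Equivalently,
$$S(Q,P^\circ)=\tfrac12(Q_{n+1}-\tau Q_0)\,S(P^\circ)\qquad(Q\in\mathcal P_{n+1}).\tag{A.9}$$
The same formula holds for $\langle\cdot,\cdot\rangle_B$, whose minimizer is $P$ by (O1).

Let $\zeta_0,\dots,\zeta_n$ be the zeros of $P$, and put $y_j=P/(z-\zeta_j)$. These play the role of Ritz vectors. Part (b) below is the analogue of Paige's theorem.

**(A.3) Lemma.** (a) $\|\sum c_jy_j\|^2\asymp\sum|c_j|^2\|y_j\|^2$ *for all $c_j\in\mathbb C$.*

(b) $|S((z+\zeta_j)y_j,\,P-P^\circ)|\lesssim\eta\|y_j\|^2$.

*Proof.* Fix $\zeta=\zeta_j$ and put
$$w=z\bar\zeta,\quad u_k=\overline{\varphi_k(\zeta)}\varphi_k,\quad v_k=\overline{\varphi_k^*(\zeta)}\varphi_k^*,\quad K_k=u_0+\dots+u_k,\quad K_{-1}=0.$$
By (O2), $(1-w)K_{k-1}=v_k-u_k$. Hence $(1-w)K_n=v_n-wu_n$. This is a nonzero multiple of $P$, because $\zeta\varphi_n(\zeta)=\tau\varphi_n^*(\zeta)\neq 0$. So $y_j$ is a multiple of $K_n$, the reproducing kernel of $\langle\cdot,\cdot\rangle_B$ on $\mathcal P_n$ at $\zeta_j$. Since $y_i(\zeta_j)=0$ for $i\ne j$, the $y_i$ are orthogonal for $\langle\cdot,\cdot\rangle_B$. Now (a) follows from $(H_n)$.

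The polynomial $(z+\zeta)y_j$ has leading coefficient $1$ and constant coefficient $\tau$. By (A.9) it is $S$-orthogonal to $P^\circ$ and $\langle\cdot,\cdot\rangle_B$-orthogonal to $P$. So (b) amounts to
$$L((1-w)K_n,(1+w)K_n)=O(\eta\|K_n\|^2).$$
By (A.8), the left side is $2iI_n+O(\eta\|K_n\|^2)$, where $I_k=\operatorname{Im}L(K_k,wK_k)$. We have
$$I_k-I_{k-1}=\operatorname{Im}\{L(K_{k-1},wu_k)+L(u_k,wK_{k-1})+L(u_k,wu_k)\}.$$
Insert $K_{k-1}=wK_{k-1}+v_k-u_k$ in the first term and $wK_{k-1}=K_{k-1}-v_k+u_k$ in the second. The terms $L(u_k,wu_k)$ cancel. Both $L(u_k,u_k)$ and $L(K_{k-1},u_k)+L(u_k,K_{k-1})$ are real. Therefore
$$I_k-I_{k-1}=\operatorname{Im}\{L(v_k,wu_k)-L(u_k,v_k)\}+O(\eta\|K_{k-1}\|\|u_k\|).$$
By (A.7), (A.8) and $|\varphi_k^*(\zeta)|=|\varphi_k(\zeta)|$, this is $O(\eta\sum_{i\le n}|\varphi_i(\zeta)|^2)=O(\eta\|K_n\|_B^2)$. Sum over $k$ and use $(H_n)$. ∎

Part (b) gives nothing when $\eta\|y_j\|$ is comparable to $\|P\|$, and this does occur for multiple roots at distance $1/T$. The next lemma deals with such directions by showing that the error in them only moves roots by $O(\eta)$.

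**(A.4) Lemma.** *Let $\omega_0,\dots,\omega_n$ be the zeros of $P^\circ$, and $N=\max_i\|P^\circ/(z-\omega_i)\|$. Then $\|P-P^\circ\|\lesssim\eta N$.*

*Proof.* *Step 1.* Let $U$ be multiplication by $z$ modulo $P^\circ$ on $\mathcal P_n$, that is, $UQ=zQ-Q_nP^\circ$. Its characteristic polynomial is $P^\circ$. By (A.9) and (A.5),
$$S(UQ)=S(zQ)=(1+O(\eta))S(Q).$$
Choose an $S$-orthonormal basis in which $U$ is upper triangular. Reading $U^*U=I+O(\eta)$ row by row shows that $U=\operatorname{diag}(\omega_i)+O(\eta)$.

If $H$ is any operator of norm $O(\eta)$, expansion in principal minors gives
$$\det(z-U-H)-P^\circ=\sum_{I\ne\emptyset}c_I\,\frac{P^\circ}{\prod_{i\in I}(z-\omega_i)},\qquad c_I=O(\eta^{|I|}).$$
By Lemma A.1(a), each division after the first increases the norm by a factor $O(1/\eta)$. Hence
$$\|\det(z-U-H)-P^\circ\|\lesssim\eta N.\tag{A.10}$$

*Step 2.* Put $D=P-P^\circ\in z\mathcal P_{n-1}$, and assume $D\ne0$. Write $D=\sum r_jy_j$. By Lemma A.3(a), $|r_j|\|y_j\|\lesssim\|D\|$. For a small constant $\theta$ let
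$$J=\{j:\eta\|y_j\|\ge\theta\|D\|\},\qquad D_J=\sum_{j\in J}r_jy_j.$$
Define $Hy_j=-D$ for $j\in J$, and $Hy_j=0$ otherwise. By Lemma A.3(a), $\|H\|\lesssim\eta/\theta$.

Since $Uy_j=\zeta_jy_j+D$, the matrix of $U+H$ in the basis $(y_j)$ is diagonal plus rank one. Thus
$$\det(z-U-H)=P\Big(1-\sum_{j\notin J}\frac{r_j}{z-\zeta_j}\Big)=P^\circ+D_J.$$
Now (A.10) gives $\|D_J\|\le C_\theta\,\eta N$.

*Step 3.* We have $(z+\zeta_j)y_j=P+2\zeta_jy_j$ and $S(P,D)=S(D)$. So Lemma A.3(b) says that
$$2\zeta_jS(y_j,D)=-S(D)+O(\eta\|y_j\|^2).$$
Multiply by $r_j/(2\zeta_j)$ and sum over $j\notin J$. This gives
$$S(D-D_J,D)=-S(D)\sum_{j\notin J}\frac{r_j}{2\zeta_j}+O(\theta\|D\|^2).$$
The equation $D(0)=0$ means that $\sum_jr_j/\zeta_j=0$. Moreover $|r_j|\lesssim\eta/\theta$ for $j\in J$. Hence
$$|S(D-D_J,D)|\lesssim(\theta+\eta/\theta)S(D).$$
For small fixed $\theta$ and large $T$, the left side is at most $S(D)/2$. Then $S(D)\le2|S(D_J,D)|$, so $\|D\|\lesssim\|D_J\|\lesssim\eta N$. ∎

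### A.4 Proof of Theorem 3.1

*The induction step.* Write $P_\tau,P_\tau^\circ$ for the polynomials above, and put $s_\tau=S(P_\tau)$ and $s_\tau^\circ=S(P_\tau^\circ)$. By (A.2), $s_\tau=2(1-\tau\hat\alpha_n)S(A_n)$. Therefore
$$\frac1{S(A_{n+1})}=\frac1{s_1}+\frac1{s_{-1}}.\tag{A.11}$$
Lemmas A.4 and A.1(a) give $\|P_\tau-P_\tau^\circ\|\lesssim\|P_\tau^\circ\|$, so $s_\tau\lesssim s_\tau^\circ$.

Choose $\tau$ with $\tau\alpha_n=|\alpha_n|$. Then $zb_n-\tau a_n\in\mathcal S_\tau$ has squared norm $2(1-|\alpha_n|)\sigma_n^2\le2\sigma_{n+1}^2$. With (A.4), (A.7) and (A.11) we obtain $\hat\sigma_{n+1}\lesssim\sigma_{n+1}$. For $k\le n$, $(H_n)$ gives $\hat\sigma_k\asymp\sigma_k$.

The Gram matrix $(\langle\varphi_j,\varphi_k\rangle)_{j,k\le n+1}$ has bounded diagonal by (A.7). Its determinant is $\prod_{k\le n+1}\sigma_k^2/\hat\sigma_k^2\gtrsim1$. So all its eigenvalues are $\asymp1$, which is $(H_{n+1})$.

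*The last step.* Let $n=p-1$. Let $A^\circ$ minimize $S=S_p$ on $1+z\mathcal P_{p-1}$, and put $s^\circ=S(A^\circ)\asymp1$. By (A.4) and (A.6), $\|A^\circ-a_p\|^2\lesssim\eta$. Lemma A.1, applied to $(A^\circ-a_p)/z$ and to $a_p$, gives $|A^\circ\Psi|\lesssim1$.

For $Q\in\mathcal P_p$ we have $S(Q,A^\circ)=Q_0s^\circ$ and $S(Q,RA^\circ)=Q_ps^\circ$. Comparison with (A.9) shows that
$$P_\tau^\circ=\frac{s_\tau^\circ}{2s^\circ}\,(RA^\circ-\tau A^\circ).$$
The leading coefficients give $1/s^\circ=1/s_1^\circ+1/s_{-1}^\circ$. We also get $|P_\tau^\circ\Psi|\lesssim s_\tau^\circ$. So the third inequality of Lemma A.1(a) and Lemma A.4 yield
$$s_\tau-s_\tau^\circ=S(P_\tau-P_\tau^\circ)\lesssim\eta\,(s_\tau^\circ)^2.$$
By (A.11), $1/s^\circ-1/S(A_p)\lesssim\eta$. Thus $S(A_p-A^\circ)=S(A_p)-s^\circ\lesssim\eta$. With (A.7) and Lemma A.1 we conclude that
$$\|A_p-a_p\|^2\lesssim\eta,\qquad|A_p\Psi|\lesssim1,\qquad\hat\sigma_p^2=S_p(a_p)+O(\eta).$$

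*The lower bound for $|A_p\Psi|$.* Write $A_p=\prod_{j=1}^p(1-\hat z_jz)$. If $|\hat z_j|\ge1/2$, then $(H_p)$ and Lemma A.1(a) give
$$\frac{\hat\sigma_p^2}{1-|\hat z_j|^2}=\Big\|\frac{A_p}{1-\hat z_jz}\Big\|_B^2\lesssim T.$$
So $1-|\hat z_j|\gtrsim\eta$ for all $j$. Apply (A.1) to $(a_p-A_p)/z$, with $A_p$ in place of $q$:
$$|a_p/A_p-1|^2\lesssim T\|a_p-A_p\|_B^2\lesssim1.$$
Hence $|A_p\Psi|\gtrsim|a_p\Psi|\gtrsim1$.

Finally, $S_p(a_p)=\sigma_p^2+O_P(T^{-1/2})$ by (A.3). Together with Lemma A.2 this proves the theorem. ∎

### A.5 The Later Steps

In this section and the next, $p\le k<M$ and $p\le m\le M$. Sums over $k$ start at $p$ unless indicated. Put
$$\delta_k=\hat\alpha_k-\alpha_k,\qquad Z_k=\frac1{\sigma_k\sqrt T}\sum_{t=k+2}^T\varepsilon_t\,b_k[t-1],\qquad W_m=\sqrt T\sum_{m\le k<M}\alpha_kZ_k.$$

**(A.5) Lemma.** *For every $\theta>0$,*
$$\Big|\sum_{k<m}Z_k^2-m\Big|\le\theta m+O_P(1),\qquad|W_m|\le\theta(m+T\Delta_m)+O_P(1).$$

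*Proof.* Consider four quadratic forms in the $\varepsilon_t$ with symmetric matrices $F^1,\dots,F^4$. Suppose that they have zero diagonals, operator norms at most $\mu$, and Hilbert–Schmidt norms at most $\nu$.

By the product theorem (Brillinger, 1981, Theorem 2.3.2), their joint cumulant is a sum over connected loopless multigraphs with four edges and all degrees at least two. Up to bounded factors and permutations, the terms are
$$\operatorname{tr}(F^1F^2F^3F^4),\quad\sum_i(F^1F^2)_{ii}(F^3F^4)_{ii},\quad\sum_{i,j}F^1_{ij}F^2_{ij}(F^3F^4)_{ij},\quad\sum_{i,j}F^1_{ij}F^2_{ij}F^3_{ij}F^4_{ij}.$$
Each has modulus at most $\mu^2\nu^2$.

The $Z_k$ are such forms, with $\nu\lesssim1$ and, by Lemma A.1(b), $\mu\lesssim T^{-1/2}$. They are uncorrelated, and $EZ_k^2=1-(k+1)/T$. So $\sum_{k<m}Z_k^2$ has mean $m+O(1)$ and variance $O(m+m^2/T)=O(m)$. Apply Chebyshev's inequality along a geometric sequence of $m$ with ratio close to one, and use monotonicity in between. This gives the first assertion.

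The cumulant bound with $\mu\le\nu$ gives $EW_m^4\lesssim(EW_m^2)^2\le(T\Delta_m)^2$. Therefore
$$P\big(|W_m|>\theta(m+T\Delta_m)+K\big)\lesssim\theta^{-2}(\theta m+K)^{-2}.$$
The sum over $m$ tends to zero as $K\to\infty$. ∎

**(A.6) Lemma.** *Let $D_k=A_k-a_k$. We have $\sum_{k<M}|\delta_k|=o_P(1)$, $\|D_m\|^2\le O_P(1)\,m/T$ and*
$$\sum_{k<m}(\sqrt T\delta_k-Z_k)^2\le o_P(1)\,m+O_P(1).\tag{A.12}$$

*Proof.* Write $S=S_{k+1}$ and $R=R_{k+1}$. By (1.2),
$$D_{k+1}=(D_k-\hat\alpha_kRD_k)-\delta_kzb_k.$$
The bracket lies in $z\mathcal P_{k-1}$, which is orthogonal to $zb_k$. Hence
$$(1-|\hat\alpha_k|)^2\|D_k\|^2\le\|D_{k+1}\|^2-\sigma_k^2\delta_k^2\le(1+|\hat\alpha_k|)^2\|D_k\|^2.\tag{A.13}$$
The operator $R-\alpha_k$ is self-adjoint for $S$ and maps $a_k$ to $b_{k+1}$. So (A.2) gives
$$\delta_kS(A_k)=S(b_{k+1},a_k)+2S(b_{k+1},D_k)+S(RD_k-\alpha_kD_k,D_k).\tag{A.14}$$

Define
$$x_k=\frac{\sqrt T}{\sigma_k^2}S(b_{k+1},a_k),\qquad V_k=\sup_{Q\in\mathcal P_k}\frac{|S(b_{k+1},Q)|}{\|Q\|},$$
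$$\Omega=\max_k|S_{k+1}(a_k)-\sigma_k^2|,\qquad\Lambda=\max_k\sup_{Q\in\mathcal P_{k+1}}\frac{S_{k+1}(Q)}{\|Q\|^2}.$$
Since $b_{k+1}\perp\mathcal P_k$, (A.3) and Lemma A.1(b) give $EV_k^2\lesssim k/T$. They also give $E\Omega^2\lesssim M/T$. Thus
$$\rho:=\Omega^2+\sum_kV_k^2+M^2/T=o_P(1).$$

Next, $\Lambda$ is at most the norm of the form $T^{-1}\sum_{t=1}^T|Q[t]|^2$ on $\mathcal P_M$. In the basis $b_j/\sigma_j$, its block with $j<p$ has expected trace $p$. By (A.3), the block with $j\ge p$ differs from the identity by $O_P(M/\sqrt T)$ in Hilbert–Schmidt norm. The form is nonnegative, so $\Lambda=O_P(1)$.

Finally,
$$S(b_{k+1},a_k)=T^{-1}\sum_{t=k+2}^Ta_k[t]\,b_k[t-1]-\alpha_kS(a_k)$$
has mean zero. The variance of $a_k[t]-\sigma\varepsilon_t$ is $\sigma^2\Delta_k$, and $\alpha_k^2\le\Delta_k$. So (A.3) gives $E(x_k-Z_k)^2\lesssim\Delta_k$, and
$$\sum_k(x_k-Z_k)^2=O_P(1).\tag{A.15}$$

By Theorem 3.1 and Lemma A.5, the following event has probability close to one for a large constant $\kappa$:
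$$\|D_p\|^2\le\kappa/T,\qquad\Lambda\le\kappa,\qquad\sum_{k<m}x_k^2\le\kappa m\ \text{ for all }m.$$
On this event, and for $\rho$ small in terms of $\kappa$, we show by induction that $T\sum_{k<m}\delta_k^2\le3\kappa m$.

Suppose this holds for all indices up to some $m<M$. Then $\sum_{k<m}|\delta_k|\le(3\kappa\rho)^{1/2}$. So (A.13) and Lemma A.1(b) give $\|D_k\|^2\le C_\kappa k/T$ for $k\le m$. Consequently $|S(A_k)-\sigma_k^2|\le C_\kappa\rho^{1/2}$. In particular $\hat\alpha_m$ is defined, and by (A.14)
$$|\sqrt T\delta_k-x_k|\le C_\kappa\big(\rho^{1/2}|x_k|+\sqrt k\,V_k+k/\sqrt T\big)\qquad(k\le m).$$
Hence $\sum_{k\le m}(\sqrt T\delta_k-x_k)^2\le C_\kappa\rho\,(m+1)$. For small $\rho$ this completes the induction. The bounds obtained along the way, with (A.15), prove the lemma. ∎

### A.6 Proofs of Theorems 3.2 and 3.3

Lemmas A.5 and A.6 imply that for every $\theta>0$
$$\Big|T\sum_{k<m}\delta_k^2-m\Big|\le\theta m+O_P(1).\tag{A.16}$$
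Moreover, with probability tending to one, $\sum_k|\hat\alpha_k|\lesssim1$ and $1-|\hat\alpha_k|\gtrsim1$.

*Proof of Theorem 3.2.* (a) The ratio $|A_m/A_p|$ lies between $\prod(1-|\hat\alpha_k|)$ and $\prod(1+|\hat\alpha_k|)$, and $\hat\sigma_m\asymp\hat\sigma_p$. By Theorem 3.1, $\log|A_m\Psi|$ and $\log\hat\sigma_m$ are bounded by $O_P(1)$. Since $\hat f_m/f=\hat\sigma_m^2/|A_m\Psi|^2$, (a) follows.

(c) We have $\mathrm{PE}(A_m)=\Delta_m+\|D_m\|^2/\sigma^2$. For small $\theta$, Lemma A.1(b) gives a constant $k_0$ with $\Delta_{k_0}+\sum_{k\ge k_0}|\alpha_k|\le\theta$. For $m\le k_0$, $\|D_m\|^2=O_P(1/T)$. For $m>k_0$, (A.13) gives, with probability tending to one,
$$\|D_m\|^2=(1+O(\theta))\Big(\|D_{k_0}\|^2+\sigma^2\sum_{k_0\le k<m}\delta_k^2\Big).$$
Now use (A.16).

(b) The bounds in (a) give
$$\mathrm{ISE}(\hat f_m)\le O_P(1)\{\mathrm{PE}(A_m)+\log^2(\hat\sigma_m^2/\sigma^2)\}.$$
By Theorem 3.1,
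$$|\log(\hat\sigma_m^2/\sigma^2)|\lesssim\Delta_m+O_P(T^{-1/2})+\sum_{k<m}|\delta_k|(|\alpha_k|+|\delta_k|).$$
By Cauchy–Schwarz and (A.16), the last sum is at most $O_P(1)\sqrt{m/T}$. Together with (c) this proves (b). ∎

*Proof of Theorem 3.3.* We follow the scheme of Shibata (1980). Put
$$F(x)=-\log(1-x^2),\qquad \ell_m=m+T\log(1+\Delta_m)\asymp m+T\Delta_m.$$
For $p\le m<m'\le M$, with sums over $m\le k<m'$,
$$\mathrm{AIC}(m)-\mathrm{AIC}(m')-(\ell_m-\ell_{m'})=T\sum\{F(\hat\alpha_k)-F(\alpha_k)\}-(m'-m).$$
Here
$$F(\hat\alpha_k)-F(\alpha_k)=\delta_k^2+2\alpha_k\delta_k+O(|\alpha_k|^3|\delta_k|+\delta_k^4).$$
We treat these terms in turn.

- By (A.16), $|T\sum\delta_k^2-(m'-m)|\le2\theta m'+O_P(1)$.
- By (A.12), $T\sum\alpha_k\delta_k$ differs from $W_m-W_{m'}$ by at most $\theta T\Delta_m+o_P(1)m'+O_P(1)$. Lemma A.5 bounds $W_m$ and $W_{m'}$.
- We have $T\sum|\alpha_k|^3|\delta_k|\le\theta T\Delta_m+\theta^{-1}T\sum\alpha_k^4\delta_k^2$. The last term is $O_P(1)$, because $T\delta_k^2\le O_P(1)k$ and $\sum k^{1-4\beta}<\infty$.
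- Finally, $T\sum\delta_k^4\le o_P(1)m'$.

Since $\theta$ is arbitrary, we obtain for all $m,m'\in[p,M]$
$$|\mathrm{AIC}(m)-\mathrm{AIC}(m')-(\ell_m-\ell_{m'})|\le\theta(\ell_m+\ell_{m'})+O_P(1).$$

Let $\tilde m=\max(\hat m,p)$. As $\hat\sigma_m$ decreases in $m$, $\mathrm{AIC}(\tilde m)\le\min\mathrm{AIC}+2p$. Hence
$$(1-\theta)\ell_{\tilde m}\le(1+\theta)Tr_T+O_P(1).$$
Since $r_T\to0$ uniformly, this gives $\Delta_{\tilde m}=o_P(1)$, and so $\tilde m+T\Delta_{\tilde m}=(1+o_P(1))\ell_{\tilde m}$. Theorem 3.2 now yields both assertions for $\tilde m$.

If $\hat m<p$, then $\mathrm{AIC}(\hat m)\le\mathrm{AIC}(p)$ implies $\sum_{\hat m\le j<p}\hat\alpha_j^2\le2p/T$. In that case $A_{\hat m}/A_p$ and $\hat f_{\hat m}/\hat f_p$ are $1+O(T^{-1/2})$, uniformly on the circle. Passing from $\tilde m$ to $\hat m$ therefore changes $\mathrm{PE}^{1/2}$ and $\mathrm{ISE}^{1/2}$ by $O_P(T^{-1/2})$. Since $r_T\ge1/T$ and $\theta$ is arbitrary, the theorem follows. ∎
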